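\documentclass{article}
\usepackage{times,fullpage,natbib,hyperref,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Deep Linear Head Forces Neural Collapse \\ at All Low-Error Stationary Points of Any Tame Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural collapse is observed across architectures, datasets and training algorithms. Its end-to-end proofs, in contrast, concern global minimizers or specific training trajectories, or they cover only the within-class variability. We prove a landscape theorem that is free of these restrictions. Take any backbone assembled from the usual components (ReLU or GELU units, convolutions, skip connections, normalization, attention) and any dataset, append $L$ linear layers, and train with weight decay $\lambda$ on the square or cross-entropy loss. We show that, for large $L$, at \emph{every} approximately stationary point the linear layers are close to partial isometries and the last-layer features are close to an isometric copy of the outputs. As a result, for the square loss, all such points with training error below a fixed threshold approach exact collapse (NC1, NC2 and NC3) as $L\to\infty$ with $\lambda\propto 1/L$. For semialgebraic backbones, such as ReLU ResNets, the deviation from isometry at stationary points is $O(\log(1/\lambda)/L)$, and this rate is optimal. The proof places the stationary points of all depths in a single finite-dimensional set and bounds that set by o-minimal geometry. Tameness cannot be dropped: we give a smooth increasing activation for which NC2 fails at arbitrarily large depth.
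\end{abstract}

\section{Introduction}

At the end of training, the last layer of a deep classifier tends to have a simple geometry, which \citet{papyan2020} named \emph{neural collapse} (NC). The samples of a class share one feature vector (NC1), these vectors form an orthogonal or simplex frame of equal norms (NC2), and they point along the rows of the classifier (NC3). The phenomenon is largely insensitive to the architecture and to the data. In the unconstrained features model (UFM), where the features are free variables, it is explained by the loss landscape: every stationary point is either collapsed or a strict saddle \citep{zhu2021,zhou2022}. That model, however, has neither data nor a backbone.

\citet{jacot2024} obtained end-to-end guarantees by placing a linear head on top of a non-linear network. They proved NC1 for gradient descent on wide pyramidal networks with smooth activations. They also showed that NC2 and NC3 follow if the condition number of the head stays bounded as the head gets deeper. They established this bound for near-optimal solutions, and a variant of it for solutions that are stable under large learning rates, leaving the general case open. The obstacle is that nothing evident prevents training from stopping where the backbone encodes a class in an exponentially small direction, which the head then amplifies.

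We show that such points do not exist, essentially whatever the backbone. All that we ask of it is local Lipschitz continuity, polynomial growth, and \emph{tameness}, i.e., definability in an o-minimal structure. Standard architectures have all three properties. Our contributions are the following.
\begin{itemize}[leftmargin=6mm]
\item We bound the end-to-end matrix of the head at all approximately stationary points, uniformly in the depth $L$ and in the widths of the head. Consequently, the linear layers are nearly partial isometries, and the last-layer features are nearly an isometric copy of the outputs (Theorem~\ref{thm:main}). Nothing is assumed about the data, over-parameterization, the tangent kernel, the Hessian or the value of the loss.
\item For the square loss, we deduce NC1, NC2 and NC3 at all approximately stationary points with small error. Moreover, an error below a \emph{fixed} threshold already forces the collapse to be asymptotically exact (Theorem~\ref{thm:nc}). For the cross-entropy loss, the classifier approaches a simplex equiangular tight frame (ETF) whenever the logits have $K-1$ non-negligible singular values, under any class imbalance (Corollary~\ref{cor:ce}).
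\item These statements apply to any algorithm that makes the gradient small. For instance, they hold along gradient flow from every initialization, outside a set of times of explicitly bounded measure (Section~\ref{sec:training}).
\item We prove that the rate $\log(1/\lambda)/L$, obtained for semialgebraic backbones, is optimal. We also show that the result is false without tameness, even within the class of networks studied by \citet{jacot2024} (Theorem~\ref{thm:sharp}).
\end{itemize}
This generality has a price. The constants that depend on the backbone and the data are not explicit and may be very large, so we do not predict the depth needed in practice. As in \citet{jacot2024}, the head is linear and bias-free, and all trained parameters are decayed.

\section{Related Work}

\paragraph{Neural collapse.} The UFM was introduced by \citet{mixon2020} and \citet{fang2021}, and its landscape is analyzed by \citet{zhu2021} and \citet{zhou2022}. With a deep linear head on free features, \citet{dang2023} characterize the global minimizers of the square loss, and \citet{garrod2026} study the bias that depth induces under cross-entropy.

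Beyond the UFM, our starting point is \citet{jacot2024}. We take from that work the architecture, the metrics, and the observation that a balanced head spreads its condition number evenly over its layers. The other closest work is \citet{wu2025}, who proposed to study approximately stationary points with small loss. They prove NC1 at such points for a three-layer mean-field network, and do not obtain NC2 or NC3. \citet{sukenik2025} establish all three properties for deep ResNets and transformers without a linear head, at global minimizers. \citet{min2025} analyze gradient flow for two-layer ReLU networks on orthogonally separable data. \citet{zangrando2024} show, for a class of non-linear networks, that within-class collapse is optimal and is not separated from typical interpolators by loss barriers. To our knowledge, no earlier result gives NC2 or NC3 at all low-error stationary points of a non-linear network on general data. \citet{zhao2026} find that AdamW can fail to produce collapse. This does not conflict with our results, since AdamW does not seek stationary points of the $\ell_2$-regularized loss.

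\paragraph{Implicit bias and tame geometry.} Balancedness is a standard tool for linear networks \citep{arora2018}, and weight decay on $L$ linear layers acts on their product as a Schatten-$2/L$ penalty \citep{dai2021}. The gap that we find between negligible and non-negligible singular values parallels the lower bounds of \citet{chen2010} for $\ell_p$ penalties. The harder part of our argument is the upper bound. O-minimality underlies several convergence theorems in deep learning \citep{davis2020,ji2020,bolte2021,kranz2025}. Integrating along definable curves is a classical technique \citep{kurdyka1998}, and our error threshold is a Sard-type statement in the spirit of \citet{kurdyka2000} and \citet{kranz2025}. Those results concern one fixed objective. Here the number of variables grows with $L$, and the main step is to eliminate the depth before o-minimality is used.

\section{Stationarity and Depth Imply an Isometric Head}\label{sec:main}

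\paragraph{Notation and problem setup.} We write $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of a matrix, padded with zeros, and $\kappa(M)$ for the ratio of the largest to the smallest non-zero one. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$, and $^*$ denotes the adjoint of a linear map. A \emph{partial isometry} is a matrix whose singular values lie in $\{0,1\}$.

There are $N$ training inputs in $K\ge2$ non-empty classes, whose one-hot labels are the columns of $Y\in\RR^{K\times N}$. Hence $1\le s_K(Y)\le\sqrt{N/K}$. The \emph{backbone} is a map $H:\RR^P\to\RR^{n_0\times N}$ that sends its parameters $\theta$ to the features of the training inputs. It is followed by $L$ linear layers $W_\ell\in\RR^{n_\ell\times n_{\ell-1}}$, with $n_L=K$:
\[
Z_0=H(\theta),\qquad Z_\ell=W_\ell Z_{\ell-1}\quad(1\le\ell\le L).
\]
We set $W_{k:\ell}=W_k\cdots W_\ell$, an empty product being the identity. With $\Theta=(\theta,W_1,\dots,W_L)$, the objective is
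\[
C_\lambda(\Theta)=\cL(Z_L)+\tfrac\lambda2\|\Theta\|^2 .
\]

To cover non-smooth backbones, we use the \emph{conservative Jacobians} of \citet{bolte2021}. Such a Jacobian assigns to each $\theta$ a non-empty set $\cJ(\theta)$ of linear maps so that, along any absolutely continuous curve and for almost every $t$,
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}H(\theta(t))=J\dot\theta(t)\qquad\text{for all }J\in\cJ(\theta(t)).
\end{equation}
For a $C^1$ backbone, one can take the ordinary derivative.

\begin{assumption}[Tame backbone]\label{ass:H}
The map $H$ is locally Lipschitz, and $\|H(\theta)\|_F$ is bounded by a polynomial in $\|\theta\|$. Both $H$ and its conservative Jacobian $\cJ$ are definable in an o-minimal structure on the real field.
\end{assumption}

We call the backbone \emph{semialgebraic} if $H$ and $\cJ$ are. This covers, for arbitrary inputs, any combination of affine and convolutional layers, piecewise polynomial activations, pooling, skip connections, and batch or layer normalization with the usual positive offset. Softmax attention, tanh, SiLU, GELU and the smoothed leaky ReLU used by \citet{jacot2024} are definable in a common larger structure \citep{speissegger1999}. In all these cases, $\cJ$ may be the Clarke Jacobian or the one computed by backpropagation \citep[Proposition~2, Lemmas~3 and~5]{bolte2021}.

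\begin{assumption}[Loss]\label{ass:loss}
We have $\cL(Z)=f(DZ)$, where $D:\RR^{K\times N}\to\RR^m$ is linear, $f\ge0$ is convex and $C^1$, and each function $(1+x_j^2)|\partial_jf(x)|$ is bounded on every sublevel set of $f$.
\end{assumption}

The last condition is automatic when the sublevel sets are compact. This is the case for the square loss $\frac12\|Z-Y\|_F^2$, where we take $D$ to be the identity. It is also the case for cross-entropy with label smoothing, where $DZ$ lists the margins (correct logit minus each other logit). For plain cross-entropy, the margins are bounded below on sublevel sets and $|\partial_jf(x)|\le e^{-x_j}$, so the condition holds again.

Let $G=\nabla\cL(Z_L)$. A \emph{gradient} of $C_\lambda$ at $\Theta$ is a vector $g=(g_0,\dots,g_L)$ of the form
\begin{equation}\label{eq:grad}
g_0=J^*(W_{L:1}^\top G)+\lambda\theta\quad\text{with }J\in\cJ(\theta),\qquad g_\ell=W_{L:\ell+1}^\top GZ_{\ell-1}^\top+\lambda W_\ell .
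\end{equation}
We call $\Theta$ \emph{$\xi$-stationary} if it has a gradient with $\|g\|\le\xi\lambda/\sqrt L$. The factor $\lambda$ is natural here, since for the square loss every interpolator, collapsed or not, has gradient $\lambda\Theta$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:H} and~\ref{ass:loss} hold. There is a non-increasing function $\omega:(0,1]\to[1,\infty)$, depending only on $H$, $\cJ$ and the loss, with the following properties. As $\lambda\to0$,
\begin{equation}\label{eq:omega}
\omega(\lambda)=o(1/\lambda),\qquad\text{and}\qquad\omega(\lambda)=O(\log(1/\lambda))\ \text{ if the backbone is semialgebraic.}
\end{equation}
For any depth $L$, any widths $n_1,\dots,n_{L-1}$, and any $\lambda\in(0,1]$ and $\xi\ge0$ such that
\begin{equation}\label{eq:delta}
\delta:=\xi+\frac{\omega(\lambda)}L\le\frac1{100},
\end{equation}
every $\xi$-stationary point of $C_\lambda$ satisfies:
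\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item $\|\theta\|\le e^{\omega(\lambda)}$ and $\|W_{L:1}\|_{op}\le e^{\omega(\lambda)}$;
\item each singular value of each $W_\ell$ is either at most $10\xi$ or within $4\delta$ of $1$;
\item if $Q$ is the partial isometry obtained by rounding the singular values of $W_L$, and $k$ is its rank, then
\begin{equation}\label{eq:copy}
\|W_L-Q\|_{op}\le8\delta,\qquad\|Z_{L-1}-Q^\top Z_L\|_F\le\delta\,(41\|Z_L\|_F+1),\qquad s_{k+1}(Z_L)\le e^{-L}.
\end{equation}
\end{enumerate}
\end{theorem}

By \eqref{eq:copy}, the last-layer features have the geometry of the outputs, and the classifier is the isometry that relates the two. The growth of $\omega$ matters because, in a deep head, the penalty is of order $\lambda L$. It stays small when $\lambda=\lambda_0/L$ with $\lambda_0$ small, which is the scaling in Theorem~5.2 of \citet{jacot2024}. For every $\lambda_0>0$, \eqref{eq:omega} then gives $\omega(\lambda)/L\to0$. For semialgebraic backbones, any $\lambda$ with $\log(1/\lambda)=o(L)$ is allowed. We outline the argument here, and all proofs are given in Appendix~\ref{app:proofs}.

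\paragraph{Proof sketch.} Consider exact stationary points at a fixed $\lambda$, and let $s_i$ be the non-zero singular values of $W_{L:1}$. By balancedness, the stationarity equations can be written in terms of $\theta$ and $W_{L:1}$ alone, and the depth enters only through the numbers $w_i=s_i^{2/L}$. We discard this formula and retain two of its consequences: $w_i\ge1$ when $s_i\ge1$, and $w_i\le1$ when $s_i\le1$. This defines one definable set that contains the stationary points of all depths. If that set were unbounded, it would contain an unbounded curve with monotone coordinates. Along the curve, stationarity gives
\[
\frac d{dt}\frac{\|\theta\|^2}2+\sum_iw_i\,\frac d{dt}\log s_i=-\frac1\lambda\langle G,\dot Z_L\rangle .
\]
The right-hand side is integrable, by monotonicity and Assumption~\ref{ass:loss}. A singular value that tends to infinity contributes at least $\log s_i$ to the integral of the left-hand side. One that tends to zero can offset only $O(\log(2+\|\theta\|))$, which is dominated by $\|\theta\|^2$. Hence neither $\theta$ nor any $s_i$ can diverge, and we obtain (i). The argument tolerates errors of constant size in the $w_i$, which is why it extends to $\xi>0$. For this extension we show that imbalances add up across the layers, instead of multiplying (Lemma~\ref{lem:head}). Claims (ii) and (iii) then come from taking $L$-th roots.

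\section{Low Training Error Leads to Full Neural Collapse (NC1, NC2, NC3)}

\subsection{Square Loss}

We use the metrics of \citet{jacot2024}. Let $z_{ci}$ be the column of $Z_{L-1}$ for sample $i$ of class $c$, let $\mu_c$ and $\mu_G$ be the class and global means, and let $\bar Z=[\mu_1,\dots,\mu_K]$. Then
\[
\mathrm{NC1}=\frac{\frac1N\sum_{c,i}\|z_{ci}-\mu_c\|^2}{\frac1K\sum_c\|\mu_c-\mu_G\|^2},\qquad\mathrm{NC2}=\kappa(\bar Z),\qquad\mathrm{NC3}=\frac1N\sum_{c,i}\cos\big(z_{ci},(W_L)_{c:}\big),
\]
and exact collapse corresponds to the values $0$, $1$ and $1$.

\begin{theorem}\label{thm:nc}
Consider the square loss and a backbone satisfying Assumption~\ref{ass:H}. There are a constant $\epsilon_*\in(0,1/2]$ and a function $\chi$ with $\chi(\lambda)\to0$ as $\lambda\to0$, depending only on $H$, $\cJ$ and $Y$, such that the following holds. Assume \eqref{eq:delta}, let $\Theta$ be any $\xi$-stationary point, and set
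\[
\epsilon=\|Z_L-Y\|_F,\qquad\nu=\frac{\epsilon+63\sqrt N\,\delta}{s_K(Y)} .
\]
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item If $\nu\le1/2$, then
\begin{equation}\label{eq:nc}
\mathrm{NC1}\le\frac{\nu^2}{(1-\nu)^2},\qquad\mathrm{NC2}\le\frac{1+\nu}{1-\nu},\qquad\mathrm{NC3}\ge1-6\nu^2 .
\end{equation}
\item If $\epsilon\le\epsilon_*$, then in fact $\epsilon\le\chi(\lambda)$.
\end{enumerate}
For a semialgebraic backbone, $\chi(\lambda)=O(\lambda^a)$ for some $a>0$.
\end{theorem}

Together, the two claims give a dichotomy. Let $L\to\infty$ and $\xi\to0$, with $\lambda=\lambda_0/L$. Then each $\xi$-stationary point either has error above the constant $\epsilon_*$, or satisfies \eqref{eq:nc} with $\nu\to0$, uniformly over all such points. For a semialgebraic backbone, the choice $\lambda=L^{-1/a}$ gives $\nu=O(\xi+\log L/L)$. The landscape may well contain suboptimal local minima and degenerate saddles, but all those that fit the data are collapsed. Some condition on the error is necessary, because $\Theta=0$ is always stationary.

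\subsection{Cross-Entropy Loss}

\begin{corollary}\label{cor:ce}
In the setting of Theorem~\ref{thm:main}, let $\cL$ be the cross-entropy loss, with or without label smoothing. Every $\xi$-stationary point with $s_{K-1}(Z_L)>e^{-L}$ satisfies
\[
\big\|W_LW_L^\top-\big(I_K-\tfrac1K\one\one^\top\big)\big\|_{op}\le7\delta .
\]
\end{corollary}

Thus the rows of the classifier approach a simplex ETF, whatever the class sizes. By \eqref{eq:copy}, the features collapse to the extent that the logits do. A small value of the plain cross-entropy does not force this. For example, if two classes have the frozen scalar features $\{1,2\}$ and $\{-1,-2\}$, the loss can be arbitrarily small, yet $\mathrm{NC1}=1/9$ for every non-zero head.

\subsection{Gradient-Based Training}\label{sec:training}

The results above do not depend on how a point was found. In particular, they apply at the limit points of stochastic gradient descent whenever these are stationary, for which \citet{davis2020} and \citet{bolte2021} give conditions. They also hold after finite time. By a \emph{gradient flow} we mean a locally absolutely continuous curve $(\Theta(t))_{t\ge0}$ such that $-\dot\Theta(t)$ is a gradient \eqref{eq:grad} for almost every $t$.

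\begin{prop}\label{prop:flow}
Let Assumptions~\ref{ass:H} and~\ref{ass:loss} hold, and let $\xi>0$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item From any initialization $\Theta^0$, a gradient flow is $\xi$-stationary outside a set of times of measure at most $T_\xi=L\,C_\lambda(\Theta^0)/(\xi\lambda)^2$. For gradient descent $\Theta^{k+1}=\Theta^k-\eta_kg^k$ whose steps decrease $C_\lambda$ by at least $\eta_k\|g^k\|^2/2$, the step sizes at the iterates that are not $\xi$-stationary sum to at most $2T_\xi$.
\item Fix $\theta^0$, a level $v>\inf_A\cL(AH(\theta^0))$, and constants $\beta>1$ and $\bar\beta$. Initialize the head with $W_1^0=0$, and with $W_\ell^0(W_\ell^0)^\top\succeq\beta^2I$ and $\|W_\ell^0\|_F\le\bar\beta$ for $\ell\ge2$. There are $\lambda_0,L_0>0$ such that, if $L\ge L_0$ and $\lambda\le\lambda_0/L$, every gradient flow has $\cL(Z_L(t))\le v$ for all $t\ge1$.
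\end{enumerate}
\end{prop}

Claim (ii) is one way to guarantee low error. Suppose that a linear probe on the initial features has error below $\epsilon_*$, as is the case whenever $H(\theta^0)$ has rank $N$. Take the square loss, $v=\epsilon_*^2/2$, $\lambda=\lambda_0/L$ and a small $\xi$. Then, for any tame backbone, the flow satisfies \eqref{eq:nc} with $\nu=O(\xi)+o(1)$ as $L\to\infty$, outside a set of times of measure $O(L^3/\xi^2)$.

\section{Optimality of the Rate and Necessity of Tameness}

Both limits of Theorem~\ref{thm:main} already appear with one hidden layer, $H(\theta)=\sigma(\theta X)$, of any width $n_0\ge3$. We call $\sigma$ \emph{admissible} if $\sigma(0)=0$, $\sigma'\in[1/4,3/4]$ and $\sigma'$ is Lipschitz. Such activations satisfy Assumption~4.2 of \citet{jacot2024}.

\begin{theorem}\label{thm:sharp}
Consider the square loss and a head of width $2$. In each of the following cases, the statement holds for a suitable dataset with two balanced classes.
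\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item There is an admissible piecewise polynomial $\sigma$ such that, for all small enough $\lambda$ and all $L\ge2$, some stationary point has $\|Z_L-Y\|_F=O(\lambda^{1/4})$ and $\kappa(W_L)\ge\lambda^{-1/(5L)}$.
\item There is an admissible $\sigma\in C^\infty$ such that, for all $\lambda\le1/20$ and all large enough $L$, some stationary point has $\|Z_L-Y\|_F\le8\lambda$ and $\kappa(W_L)=2+O(1/L)$.
\end{enumerate}
In both cases $\mathrm{NC2}\ge(1-\lambda)\kappa(W_L)$. All implied constants and thresholds are independent of $\lambda$ and $L$.
\end{theorem}

By (i), the bound $\kappa(W_L)\le1+O(\log(1/\lambda)/L)$ that Theorem~\ref{thm:main} gives at stationary points is attained up to a constant. With $\lambda=e^{-5L}$ the error vanishes and NC2 fails, so the condition $\log(1/\lambda)=o(L)$ is the right one. The points in (ii) are exactly balanced, nearly interpolating and have bounded weights. Hence these three properties do not imply NC2, as \citet{jacot2024} suspected, and adding stationarity and smoothness does not help.

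\paragraph{Proof sketch.} Two neurons with opposite weights cancel the odd part of $\sigma$. We encode the second class in the remaining even part, which is tiny, so that the head must amplify it. In (i), the fit improves as this signal shrinks, and only the weight decay stops it from vanishing. In (ii), the even part has infinitely many, ever smaller bumps near zero. Each depth can then use a bump of height about $2^{-L}$. Infinite oscillation of this kind is what tameness excludes.

\appendix

\section{Deferred Proofs}\label{app:proofs}

We use the standard facts (T1)--(T5) on o-minimal structures and the elementary Lemma~\ref{lem:head}, both given in Appendix~\ref{app:tech}.

\subsection{One Set Containing the Stationary Points of All Depths}

Let $r=\min(K,n_0)$. Consider tuples $(\lambda,\theta,J,\phi,U,s,V)$, where $\lambda\in(0,1]$, $\theta\in\RR^P$, $J\in\cJ(\theta)$, $\phi\in\RR^m$, $s\in[0,\infty)^r$, and $U\in\RR^{K\times r}$, $V\in\RR^{n_0\times r}$ have orthonormal columns $u_i$, $v_i$. To each tuple we attach
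\[
A=U\diag(s)V^\top,\quad Z=AH(\theta),\quad G=D^*\phi,\quad B=-GH(\theta)^\top,\quad b_i=u_i^\top Bv_i .
\]
Fix $c_0\ge4\cL(0)+6$ that also bounds all the functions $(1+x_j^2)|\partial_jf(x)|$ on $\{f\le\cL(0)+1\}$. Let $\cS$ be the set of tuples such that
\begin{enumerate}[label=(S\arabic*),leftmargin=12mm]
\item $(1+(DZ)_j^2)\,|\phi_j|\le c_0$ for all $j$;
\item $\|BA^\top\|_{op}\le c_0$ and $\|A^\top B\|_{op}\le c_0$;
\item the vector $\zeta=\theta+\lambda^{-1}J^*(A^\top G)$ has $\|\zeta\|\le1$;
\item $s_ib_i\ge\lambda/3$ whenever $s_i\ge1$, and $s_ib_i\le2\lambda$ whenever $s_i\le1$.
\end{enumerate}
This description involves neither the depth nor the widths of the head, and $f$ enters only through the constant $c_0$. By (T1), $\cS$ is definable, and it is semialgebraic if the backbone is. For every $\lambda$, it contains the tuples with $\theta=0$, $\phi=0$ and $s=0$.

\emph{Every $\xi$-stationary point with $\xi\le1/100$ and $\lambda\le1$, at any depth, yields a tuple in $\cS$.} Indeed, take $J$ from \eqref{eq:grad}, $\phi=\nabla f(DZ_L)$, and a singular value decomposition of $A=W_{L:1}$. Then (S1) and (S2) follow from Lemma~\ref{lem:head}(e), (S3) from $\|g_0\|\le\lambda$, and (S4) from Lemma~\ref{lem:head}(d).

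Since $s_ib_i=u_i^\top BA^\top u_i$, every tuple satisfies
\begin{equation}\label{eq:b}
|b_i|\le\|B\|_{op},\qquad s_i|b_i|\le\|BA^\top\|_{op}.
\end{equation}
Now take a $C^1$ curve in $\cS$. By \eqref{eq:chain}, for almost every $t$ we have $\dot Z=\dot AH(\theta)+A\,(J\dot\theta)$, and hence $\langle G,\dot Z\rangle=-\langle B,\dot A\rangle+\lambda\langle\zeta-\theta,\dot\theta\rangle$. We expand $\dot A$ by the product rule and use $V\diag(s)=A^\top U$ and $U\diag(s)=AV$. This gives, almost everywhere,
\begin{equation}\label{eq:key}
\lambda\langle\theta-\zeta,\dot\theta\rangle+\sum_{i=1}^rb_i\dot s_i=-\langle G,\dot Z\rangle-\langle BA^\top U,\dot U\rangle-\langle B^\top AV,\dot V\rangle .
\end{equation}

\begin{lemma}\label{lem:curve}
Consider a definable map from $[1,\infty)$ to $\cS$, and a non-decreasing function $\Lambda$ with $\Lambda(t)\ge1/\lambda(t)$. There are constants $t_0,C$ and an integrable function $\psi\ge0$ on $[t_0,\infty)$ such that, for all $t\ge t_0$,
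\begin{equation}\label{eq:curve}
\|\theta(t)\|^2+\log\big(1+\|A(t)\|_{op}\big)\le C\Big(1+\log\Lambda(t)+\int_{t_0}^t\psi(\tau)\Lambda(\tau)\,d\tau\Big).
\end{equation}
\end{lemma}

\begin{proof}
Constants may depend on the curve and change from line to line. By (T3), there is $t_0$ such that all coordinates of the tuple and of $x=DZ$ are $C^1$ and monotone on $[t_0,\infty)$. Split the indices $i$ into $I_\infty$, $I_0$ and $I_*$, according to whether $s_i$ tends to $\infty$, to $0$, or to a positive number. After increasing $t_0$, we may assume that $s_i\ge1$ for $i\in I_\infty$, that $s_i\le1$ for $i\in I_0$, and that $s_i$ is bounded away from $0$ for $i\in I_*$. Note that $\dot s_i\ge0$ on $I_\infty$ and $\dot s_i\le0$ on $I_0$. Define
\[
\psi=|\langle G,\dot Z\rangle|+c_0\sqrt r\,\big(\|\dot U\|_F+\|\dot V\|_F\big)+\sum_{i\in I_*}|b_i\dot s_i| .
\]
By (S1), the first term is at most $c_0\sum_j|\dot x_j|/(1+x_j^2)$, which is integrable because each $x_j$ is monotone. The entries of $U$ and $V$, and the $s_i$ with $i\in I_*$, are bounded and monotone. The corresponding $b_i$ are bounded, by \eqref{eq:b} and (S2). Hence $\psi$ is integrable. Dividing \eqref{eq:key} by $\lambda$ and using (S2)--(S4), we get
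\begin{equation}\label{eq:diff}
\frac d{dt}\Big(\frac12\|\theta\|^2+\frac13\sum_{i\in I_\infty}\log s_i\Big)\le\|\dot\theta\|+\sum_{i\in I_0}\frac{b_i}\lambda|\dot s_i|+\psi\Lambda .
\end{equation}

We integrate this over $[t_0,t]$. Since the coordinates of $\theta$ are monotone,
\[
\int_{t_0}^t\|\dot\theta\|\le\|\theta(t)-\theta(t_0)\|_1\le C(1+\|\theta(t)\|),\qquad\sup_{[t_0,t]}\|\theta\|\le C(1+\|\theta(t)\|).
\]
The matrix $G$ is bounded by (S1), and $H$ grows polynomially. Therefore, on $[t_0,t]$, we have $\|B\|_{op}/\lambda\le M$, where $M=C\Lambda(t)(1+\|\theta(t)\|)^C\ge1$. For $i\in I_0$, the function $s_i$ is monotone with values in $[0,1]$, so (S4) and \eqref{eq:b} give
\[
\int_{t_0}^t\frac{b_i}\lambda|\dot s_i|\le\int_0^1\min\Big(\frac2s,M\Big)ds\le1+2\log M\le C\big(1+\|\theta(t)\|+\log\Lambda(t)\big).
\]
Altogether,
\[
\frac12\|\theta(t)\|^2+\frac13\sum_{i\in I_\infty}\log s_i(t)\le C\big(1+\|\theta(t)\|+\log\Lambda(t)\big)+\int_{t_0}^t\psi\Lambda .
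\]
We absorb $C\|\theta(t)\|\le\frac14\|\theta(t)\|^2+C^2$ into the left-hand side. The logarithms on the left are non-negative, and the $s_i$ with $i\notin I_\infty$ are bounded, so \eqref{eq:curve} follows.
\end{proof}

Let $\cS_{\ge\lambda}$ consist of the tuples in $\cS$ whose first coordinate $\lambda'$ is at least $\lambda$. Define
\begin{gather}
\Psi_1(\lambda)=\sup_{\cS_{\ge\lambda}}\big(1+\|\theta\|^2\big),\qquad\Psi_2(\lambda)=\sup_{\cS_{\ge\lambda}}\big(1+\|A\|_{op}\big),\nonumber\\
\omega(\lambda)=\log\sup_{\cS_{\ge\lambda}}\Big(3+\|\theta\|+\|A\|_{op}+\|H(\theta)\|_F+\frac{3\|B\|_{op}}{\lambda'}\Big).\label{eq:defomega}
\end{gather}

\begin{prop}\label{prop:bound}
The functions $\Psi_1,\Psi_2,\omega$ are finite and non-increasing. Moreover, $\Psi_1(\lambda)=o(1/\lambda)$ as $\lambda\to0$, and $\omega$ satisfies \eqref{eq:omega}.
\end{prop}

\begin{proof}
Monotonicity is clear. Fix $j\in\{1,2\}$, and let $F$ be the quantity whose supremum is $\Psi_j$. If $\Psi_j(\lambda)=\infty$, then (T2) gives a definable map from $[1,\infty)$ to $\cS_{\ge\lambda}$ along which $F\ge t$. This contradicts Lemma~\ref{lem:curve} with the constant function $\Lambda=1/\lambda$. So $\Psi_j$ is finite, and it is definable by (T1).

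By (T2) again, we can definably pick, for each $t\ge1$, a tuple in $\cS_{\ge1/t}$ with $F\ge\Psi_j(1/t)/2$. We apply Lemma~\ref{lem:curve} with $\Lambda(t)=t$. By dominated convergence, $t^{-1}\int_{t_0}^t\tau\psi(\tau)\,d\tau\to0$, so the right-hand side of \eqref{eq:curve} is $o(t)$. Hence $\Psi_1(\lambda)=o(1/\lambda)$ and $\log\Psi_2(\lambda)=o(1/\lambda)$. If the backbone is semialgebraic, so are $\Psi_1$ and $\Psi_2$, and (T5) gives $\log\Psi_j(\lambda)=O(\log(1/\lambda))$.

Finally, (S1) and the polynomial growth of $H$ give $\omega\le C(1+\log\Psi_1+\log\Psi_2+\log(1/\lambda))$, which proves \eqref{eq:omega}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\omega=\omega(\lambda)$ from \eqref{eq:defomega}. Condition \eqref{eq:delta} gives $\xi\le1/100$ and $L\ge100\,\omega\ge100$. The point yields a tuple in $\cS$, so
\begin{equation}\label{eq:allbounds}
\|\theta\|,\quad\|A\|_{op},\quad\|Z_0\|_F,\quad3\|B\|_{op}/\lambda\quad\text{are all at most }e^\omega .
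\end{equation}
This proves (i).

\textbf{Singular values:} Let $\rho_i=s_i(A)^{1/L}$. By \eqref{eq:allbounds}, $\rho_i\le e^{\omega/L}\le1+2\omega/L$. If $\rho_i>6\xi$, then Lemma~\ref{lem:head}(d) and \eqref{eq:allbounds} give
\[
\rho_i^2\le3s_ib_i/\lambda\le\rho_i^Le^\omega,\qquad\text{so}\qquad\rho_i\ge e^{-\omega/(L-2)}\ge1-2\omega/L .
\]
Let $k$ be the number of indices with $\rho_i>6\xi$. The first inequality in Lemma~\ref{lem:head}(c) yields
\begin{equation}\label{eq:gap}
|s_i(W_L)-1|\le2\delta\quad(i\le k),\qquad s_i(W_L)\le8\xi\quad(i>k),
\end{equation}
and the second one then gives (ii). By \eqref{eq:gap}, $Q$ has rank $k$ and $\|W_L-Q\|_{op}\le8\delta$. Moreover,
\[
s_{k+1}(Z_L)\le s_{k+1}(A)\|Z_0\|_{op}\le(0.06)^Le^{L/100}\le e^{-L}.
\]

\textbf{Features:} Let $\Pi=Q^\top Q$. By \eqref{eq:gap}, $\|\Pi-Q^\top W_L\|_{op}\le2\delta$, $\|I-Q^\top W_L\|_{op}\le1$ and $\|W_L(I-\Pi)\|_{op}\le8\xi$. The last bound and Lemma~\ref{lem:head}(a) give $\|(I-\Pi)W_{L-1}\|_{op}\le9\xi$. Take any $z_0\in\RR^{n_0}$, let $z_\ell=W_{\ell:1}z_0$, and set $d=\|z_{L-1}-Q^\top z_L\|$.

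If $\|z_{L-2}\|\le3\|z_{L-1}\|$, then
\[
d\le9\xi\|z_{L-2}\|+2\delta\|z_{L-1}\|\le29\delta\|z_{L-1}\|\le29\delta(\|z_L\|+d),
\]
and hence $d\le41\delta\|z_L\|$. Otherwise, either $z_{L-1}=0$ and $d=0$, or Lemma~\ref{lem:head}(b) gives
\[
d\le\|z_{L-1}\|\le(1/3+2\xi)^{L-1}\|z_0\|\le e^{1-L}\|z_0\| .
\]
Applying these bounds to the columns of $Z_0$, we obtain $\|Z_{L-1}-Q^\top Z_L\|_F\le41\delta\|Z_L\|_F+e^{1-L+\omega}$. As $e^{1-0.99L}\le1/L\le\delta$, this completes the proof of (iii). \qed

\subsection{Proof of Theorem~\ref{thm:nc}}

\textbf{NC1, NC2, NC3:} If $\nu\le1/2$, then $\epsilon\le s_K(Y)/2$. Hence $s_K(Z_L)\ge1/2>e^{-L}$ and $\|Z_L\|_F\le\frac32\sqrt N$. By \eqref{eq:copy},
\[
QQ^\top=I_K,\qquad\|W_L-Q\|_{op}\le\nu,\qquad\Delta:=\|Z_{L-1}-Q^\top Y\|_F\le\nu\,s_K(Y).
\]
In particular $\Delta^2/N\le\nu^2/K$. Since $\bar Z=Z_{L-1}Y^+$, with $Y^+$ the pseudoinverse, we get $\|\bar Z-Q^\top\|_F\le\nu$. The $K$ singular values of $\bar Z$ therefore lie in $[1-\nu,1+\nu]$, which bounds NC2.

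A class mean minimizes the sum of squared distances to the samples of its class, so the numerator of NC1 is at most $\Delta^2/N\le\nu^2/K$. With $\Pi_0=I_K-\frac1K\one\one^\top$, the denominator is
\[
\tfrac1K\|\bar Z-\mu_G\one^\top\|_F^2\ge\tfrac1K\|\bar Z\Pi_0\|_F^2\ge\tfrac1K\big(\sqrt{K-1}-\nu\big)^2\ge\tfrac1K(1-\nu)^2 .
\]

For a unit vector $q$ and $z\ne0$, we have $\|z/\|z\|-q\|\le2\|z-q\|$. Thus $1-\cos(z,w)\le4\|z-q\|^2+4\|w-q\|^2$, which also holds for $z=0$ under any convention for the cosine. We apply this with $z=z_{ci}$ and with $w,q$ the $c$-th rows of $W_L,Q$. Averaging gives $1-\mathrm{NC3}\le4\nu^2/K+4\nu^2\le6\nu^2$.

\textbf{Error threshold:} Let $\cS'\subset\cS$ be the definable set on which, in addition,
\[
G=Z-Y,\qquad\|BA^\top\|_{op}\le5\lambda,\qquad\|A^\top B\|_{op}\le5\lambda .
\]
By \eqref{eq:gap} and Lemma~\ref{lem:head}(e), every point covered by the theorem yields a tuple in $\cS'$. Let $\cV\subset\RR^2$ be the image of $\cS'$ under the map to $(\lambda,\cL(Z))$. It is definable, and it is bounded by (S1).

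We claim that $\cV$ contains no rectangle $(0,\lambda_1)\times[v_1,v_2]$ with $v_1<v_2$. Suppose that it does. By (T2), we can definably assign to each $(\lambda,t)$ in the rectangle a tuple of $\cS'$ with first coordinate $\lambda$ and $\cL(Z)=t$. By (T3), there is $M$ such that, for each $\lambda$, the interval $[v_1,v_2]$ consists of finitely many points and at most $M$ open intervals on which all coordinates of the tuple are $C^1$ and monotone in $t$. On such an interval $\langle G,\dot Z\rangle=\frac d{dt}\cL(Z)=1$ almost everywhere, so \eqref{eq:b} and \eqref{eq:key} give
\[
\frac1\lambda\le(\|\theta\|+1)\|\dot\theta\|+5\sqrt r\,\big(\|\dot U\|_F+\|\dot V\|_F\big)+\sum_i\min\Big(\frac5{s_i},e^{\omega(\lambda)}\Big)|\dot s_i| .
\]
We integrate over the interval, using monotonicity. The first term contributes $O(\Psi_1(\lambda))$ and the second $O(1)$. As $s_i\le e^{\omega(\lambda)}$, each summand of the third contributes at most $1+10\,\omega(\lambda)$. Summing over the intervals, we obtain
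\[
v_2-v_1\le CM\lambda\big(\Psi_1(\lambda)+\omega(\lambda)\big),
\]
with $C$ independent of $\lambda$. By Proposition~\ref{prop:bound}, the right-hand side tends to $0$ with $\lambda$. This contradiction proves the claim.

By (T4), near $\lambda=0$ the set $\cV$ is a finite union of graphs and bands. The functions that describe them are bounded, so by (T3) they have limits as $\lambda\to0$. By the claim, the two sides of each band have the same limit. Let $\mathcal F$ be the finite set formed by these limits and $0$. Then
\[
d(\lambda):=\sup\{\operatorname{dist}(v,\mathcal F):(\lambda,v)\in\cV\}\longrightarrow0\qquad\text{as }\lambda\to0,
\]
where an empty supremum is $0$. Choose $\epsilon_*\in(0,1/2]$ so that $\epsilon_*^2$ is at most every positive element of $\mathcal F$. If $\epsilon\le\epsilon_*$, then $\epsilon^2/2=\operatorname{dist}(\epsilon^2/2,\mathcal F)\le d(\lambda)$. So (ii) holds with $\chi=\sqrt{2d}$. If the backbone is semialgebraic, so is $\chi$, and (T5) gives $\chi(\lambda)=O(\lambda^a)$ with $a>0$. \qed

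\subsection{Proof of Corollary~\ref{cor:ce}}

Let $u_0=\one/\sqrt K$. The loss is invariant under adding a constant to the logits of a sample, so $G^\top u_0=0$. By \eqref{eq:grad}, $\|W_L^\top u_0\|=\|g_L^\top u_0\|/\lambda\le\xi$. Then \eqref{eq:gap} gives $\|Q^\top u_0\|\le\xi/(1-2\delta)\le2\xi<1$, so $k\le K-1$. The hypothesis and \eqref{eq:copy} give $k\ge K-1$. Hence $QQ^\top=I_K-uu^\top$ for a unit vector $u$, and
\[
\|uu^\top-u_0u_0^\top\|_{op}=\sqrt{1-\langle u,u_0\rangle^2}=\|Q^\top u_0\|\le2\delta .
\]
Finally, $\|W_LW_L^\top-QQ^\top\|_{op}\le5\delta$ by \eqref{eq:gap}, and the triangle inequality concludes. \qed

\subsection{Proof of Proposition~\ref{prop:flow}}

(i) By \eqref{eq:chain}, $\frac d{dt}C_\lambda(\Theta(t))=-\|\dot\Theta(t)\|^2$ almost everywhere, so $\int_0^\infty\|\dot\Theta\|^2\le C_\lambda(\Theta^0)$. For gradient descent, likewise, $\sum_k\eta_k\|g^k\|^2\le2C_\lambda(\Theta^0)$. At a point that is not $\xi$-stationary, every gradient has squared norm above $(\xi\lambda)^2/L$. Both bounds follow.

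(ii) Choose $A_*$, $\tau>0$ and $0<r_0\le\min(1,(\beta-1)/2)$ such that $\cL(A_*H(\theta))\le v-2\tau$ whenever $\|\theta-\theta^0\|\le r_0$. Since $\|\Theta^0\|^2\le\|\theta^0\|^2+\bar\beta^2L$, we can choose $\lambda_0\le1$ so that $\frac\lambda2(\|\Theta^0\|+1)^2\le\tau$ for all $L$ and all $\lambda\le\lambda_0/L$. In particular, $C_\lambda(\Theta^0)\le c:=\cL(0)+\tau$.

Let $R(t)=\int_0^t\|\dot\Theta\|$, and let $T\in[0,\infty]$ be the first time at which $R\ge r_0$ or $\cL(Z_L)\le v-\tau$. Before $T$, we have $s_K(W_{L:2})\ge((1+\beta)/2)^{L-1}$. So $\hat W=W_{L:2}^+A_*$ satisfies $W_{L:2}\hat W=A_*$ and
\[
\|\hat W\|_F\le\alpha:=(1+\|A_*\|_F)\big((1+\beta)/2\big)^{1-L}.
\]
The loss is convex in $W_1$, and $\|W_1\|_F\le R\le1$. Hence, for almost every $t<T$,
\[
\tau\le\cL(Z_L)-\cL(A_*H(\theta))\le\langle g_1-\lambda W_1,\,W_1-\hat W\rangle\le(\dot R+1)(R+\alpha).
\]
It follows that
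\[
c\ge\int_0^t\dot R^2\ge\int_0^t\Big(\frac\tau{R+\alpha}-1\Big)\dot R\ge\tau\log\frac{R(t)+\alpha}\alpha-1,
\]
that is, $R+\alpha\le\alpha e^{(c+1)/\tau}$ on $[0,T)$. For large $L$, this bound is smaller than $\min(r_0,\tau/2)$. Then $\dot R\ge1$ almost everywhere on $[0,T)$, so $T\le1$ and $R(T)<r_0$. Therefore $\cL(Z_L(T))\le v-\tau$ and $C_\lambda(\Theta(T))\le v$. Since $C_\lambda$ does not increase along the flow, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\textbf{A family of points:} Let $\sigma(x)=(x+q(x))/2$, where $q$ is even and vanishes at $0$ and outside $[-3,3]$, $|q'|\le1/2$, and $q'$ is Lipschitz. Then $\sigma$ is admissible and $\sigma(x)+\sigma(-x)=q(x)$. Let $\mathcal B=-\mathcal B$ be a set of $n\ge2$ reals. The inputs lie in $\RR^2$. The first class consists of $n$ copies of $8e_1$, and the second of the points $\beta e_2$ with $\beta\in\mathcal B$.

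For $u>3/8$, $t\in\RR$ and $\bar s,s>0$, let the rows of $\theta$ be $ue_1^\top$, $te_2^\top$, $-te_2^\top$, followed by zero rows. Set
\[
S=\diag(\bar s,s),\qquad V=\big[e_1,\ (e_2+e_3)/\sqrt2\big],\qquad W_1=S^{1/L}V^\top,\qquad W_\ell=S^{1/L}\quad(\ell\ge2).
\]
The outputs are $4\bar su\,e_1$ on the first class and $s\,h_\beta(t)\,e_2$ on the second, where $h_\beta(t)=q(\beta t)/\sqrt2$.

The gradient of $C_\lambda$ is tangent to this four-parameter family. Indeed, the residuals at $\beta$ and $-\beta$ agree, so $GZ_0^\top$ is a diagonal matrix times $V^\top$. Hence $g_1=\Gamma V^\top$ and $g_\ell=\Gamma$ for $\ell\ge2$, with one diagonal matrix $\Gamma$. Next, $W_{L:1}^\top G$ is supported on the first neuron for the first class, and on the next two neurons, with equal entries, for the second class. So the first row of $g_0$ is a multiple of $e_1^\top$, the next two are opposite multiples of $e_2^\top$ (substitute $\beta\mapsto-\beta$), and the others vanish. It therefore suffices to find a critical point of the restricted objective, which is
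\[
\frac n2(4\bar su-1)^2+\frac\lambda2\big(u^2+L\bar s^{2/L}\big)+\Phi,\qquad\Phi=\frac12\|s\,h(t)-\one\|^2+\lambda t^2+\frac{\lambda L}2s^{2/L}.
\]

\textbf{First class:} The derivatives in $u$ and $\bar s$ vanish if $\bar s=u^L$ and $\bar y=4u^{L+1}$ solves $n\bar y(1-\bar y)=\lambda u^2$. For $\bar y\in[1/2,1]$ and $L\ge2$, we have $u\in[1/2,1]$. So, for $\lambda\le1/4$, the intermediate value theorem gives a solution, and it satisfies $1-\lambda\le\bar y\le1$ and $\bar s\in[1/8,1/2]$.

\textbf{Second class:} Where $h(t)\neq0$, let $c(t)=\cos(h(t),\one)$, and replace $s$ by the variable $y=s\|h(t)\|/\sqrt n$. Writing $w=s^{2/L}$, we have $\|sh-\one\|^2=n\big((y-c)^2+1-c^2\big)$ and
\[
\partial_y\Phi=n(y-c)+\lambda w/y,\qquad\partial_t\Phi=-nyc'+2\lambda t-\lambda w\,(\log\|h\|)' .
\]
Suppose that, on a box $[1/2,1]\times[t_-,t_+]$,
\begin{equation}\label{eq:box}
c\ge3/4,\qquad\lambda w<1/4,\qquad\partial_t\Phi<0\ \text{ at }t=t_-,\qquad\partial_t\Phi>0\ \text{ at }t=t_+ .
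\end{equation}
Then also $\partial_y\Phi<0$ at $y=1/2$ and $\partial_y\Phi>0$ at $y=1$. The minimum of $\Phi$ on the box is thus interior, and it gives a stationary point. At this point $|y-c|\le\lambda w$, so
\begin{equation}\label{eq:err}
\|Z_L-Y\|_F^2\le n\big(\lambda^2+\lambda^2w^2+1-c^2\big).
\end{equation}
The class means of $Z_{L-1}$ are $\bar y\,\bar s^{-1/L}e_1$ and $yc\,s^{-1/L}e_2$. In both cases below $s\ge1$, so $\kappa(W_L)=(s/\bar s)^{1/L}$ and $\mathrm{NC2}\ge(1-\lambda)\kappa(W_L)$. It remains to choose $q$ and the box. We write $\asymp$ for equality up to positive constants that are independent of $\lambda$ and $L$.

\textbf{Case (i):} Let $\mathcal B=\{\pm1,\pm2\}$, and prescribe
\[
q(1+\tau)=a\tau,\qquad q(2+2\tau)=a(\tau+\tau^2)\qquad\text{for }0\le\tau\le1/4 .
\]
Extend $q$ by cubic Hermite interpolation, with $q=q'=0$ at $0$ and $3$, and fix $a>0$ so small that $|q'|\le1/2$. For $t=1+\tau$, we have $c^2=1-\tau^2/(4+4\tau+2\tau^2)$. Hence, for small $\tau>0$ and $y\in[1/2,1]$,
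\[
-c'\asymp\tau,\qquad(\log\|h\|)'\asymp1/\tau,\qquad1\le w\le s\asymp1/\tau .
\]
Take the box given by $\lambda^{2/3}\le\tau\le\lambda^{1/4}$, on which $\lambda w=O(\lambda^{1/3})$. At its left end, the positive terms of $\partial_t\Phi$ are $O(\lambda^{2/3})$, and the negative term has size at least a constant times $\lambda^{1/3}$. At its right end, the first term is of order $\lambda^{1/4}$, and the negative term is $O(\lambda^{1/2})$. So \eqref{eq:box} holds for small $\lambda$. By \eqref{eq:err}, the error is $O(\lambda^{1/4})$. Moreover $s/\bar s\asymp1/\tau\ge\lambda^{-1/4}$, so $s/\bar s\ge\lambda^{-1/5}$ for small $\lambda$.

\textbf{Case (ii):} Let $\mathcal B=\{\pm1\}$ and $q(t)=a\exp(-1/t+2\sin(1/t))$ on $(0,1]$, cut off smoothly on $[1,3]$. All derivatives of $q$ tend to $0$ at the origin, so its even extension is $C^\infty$. Fix $a>0$ so small that $|q'|\le1/2$. On $(0,1]$ we have $c=1$, $\|h\|=q$ and $(\log q)'=t^{-2}(1-2\cos(1/t))$. Let
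\[
j=\Big\lceil\frac{L\log2}{2\pi}\Big\rceil,\qquad t_-=\frac1{2\pi j+\pi},\qquad t_+=\frac1{2\pi j}.
\]
On this box $s\asymp2^L$, so $1\le w<5$ for large $L$. At $t_-$ we have $\partial_t\Phi=\lambda(2t-3w/t^2)<0$, and at $t_+$ we have $\partial_t\Phi=\lambda(2t+w/t^2)>0$. So \eqref{eq:box} holds for all $\lambda\le1/20$. By \eqref{eq:err}, the error is at most $\sqrt{52}\,\lambda\le8\lambda$, and $\kappa(W_L)=(s/\bar s)^{1/L}=2+O(1/L)$. \qed

\section{Technical Results}\label{app:tech}

An o-minimal structure on the real field is a family of subsets of the spaces $\RR^n$, called definable. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $\RR$ are the finite unions of points and intervals. A map, possibly set-valued, is definable if its graph is. The semialgebraic sets form such a structure. We use the following facts \citep{dries1998,dries1996}.
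\begin{enumerate}[label=(T\arabic*),leftmargin=12mm]
\item Sets and functions described by first-order formulas in definable objects and real constants are definable. This includes images and finite suprema over definable families.
\item (Choice.) A definable family $(E_t)_{t\in T}$ of non-empty sets admits a definable map $t\mapsto p(t)\in E_t$.
\item (Monotonicity.) Given a definable map from an interval to $\RR^n$, one can remove finitely many points so that, on each remaining interval, every coordinate is $C^1$ and monotone. In a definable family of maps, the number of removed points is uniformly bounded.
\item (Cell decomposition.) If $\cV\subset(0,1]\times\RR$ is bounded and definable, then for some $\lambda_1>0$ its part over $(0,\lambda_1)$ is a finite union of graphs of continuous definable functions on $(0,\lambda_1)$ and of open bands between two such graphs.
\item A semialgebraic function on $(0,1]$ either vanishes near $0$ or is asymptotic to $c\lambda^a$ as $\lambda\to0$, for some $c\ne0$ and $a\in\mathbb Q$.
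\end{enumerate}

The next lemma plays the role of Lemma~C.2 in \citet{jacot2024}. The error term there grows exponentially with the depth when the layers have norm above $1$. That is the case we have to rule out, so we need bounds that do not depend on these norms.

\begin{lemma}\label{lem:head}
Let $\cL\ge0$ be convex and $C^1$, and let $\Theta$ be $\xi$-stationary with $\xi\le1/100$ and $\lambda\le1$. Write $A=W_{L:1}=\sum_{i\le r}s_iu_iv_i^\top$ for a singular value decomposition, with $r=\min(K,n_0)$. Set $\rho_i=s_i(A)^{1/L}$, $B=-GZ_0^\top$ and $b_i=u_i^\top Bv_i$.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item There are $\varepsilon_1,\dots,\varepsilon_{L-1}\in[0,\xi]$, with sum at most $2\xi$, such that $\big|\|W_\ell^\top y\|-\|W_{\ell+1}y\|\big|\le\varepsilon_\ell\|y\|$ for all $y$.
\item If $z_\ell=W_{\ell:1}z_0$ and $z_k\ne0$ for some $1\le k\le L$, then $\|z_k\|\le\big(\|z_k\|/\|z_{k-1}\|+2\xi\big)^k\|z_0\|$.
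\item For all $i$ and $\ell$, we have $|s_i(W_L)-\rho_i|\le2\xi$ and $|s_i(W_\ell)-s_i(W_L)|\le2\xi$.
\item For $i\le r$, we have $s_ib_i\le\lambda(\rho_i+3\xi)^2$. If $\rho_i>6\xi$, then also $s_ib_i\ge\lambda\rho_i^2/3$.
\item We have $\cL(Z_L)+\frac\lambda2\|W_L\|_F^2\le\cL(0)+1$ and
\[
\max\big(\|BA^\top\|_{op},\|A^\top B\|_{op}\big)\le\lambda(\|W_L\|_{op}+1)^2\le4\cL(0)+6 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_\ell=g_\ell/\lambda$. By Cauchy--Schwarz, $\sum_\ell\|E_\ell\|_F\le\xi$. By \eqref{eq:grad}, $\lambda(W_\ell-E_\ell)=W_{L:\ell+1}^\top BW_{\ell-1:1}^\top$, and therefore
\begin{gather}
(W_\ell-E_\ell)W_\ell^\top=W_{\ell+1}^\top(W_{\ell+1}-E_{\ell+1}),\label{eq:bal}\\
BA^\top=\lambda(W_L-E_L)W_L^\top,\qquad A^\top B=\lambda W_1^\top(W_1-E_1).\label{eq:ends}
\end{gather}

(a) Let $\varepsilon_\ell=\max(\|E_\ell\|_F,\|E_{\ell+1}\|_F)$. For a unit vector $y$, put $p=\|W_\ell^\top y\|$ and $p'=\|W_{\ell+1}y\|$. Evaluating the quadratic forms of \eqref{eq:bal} at $y$ gives $|p^2-p'^2|\le\varepsilon_\ell(p+p')$. Hence $|p-p'|\le\varepsilon_\ell$.

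(b) Let $\gamma_\ell=\|z_\ell\|/\|z_{\ell-1}\|$ for $\ell\le k$. From $\|z_\ell\|^2=\langle W_\ell^\top z_\ell,z_{\ell-1}\rangle$ we get $\|W_\ell^\top z_\ell\|\ge\gamma_\ell\|z_\ell\|$. By (a), $\gamma_{\ell+1}\ge\gamma_\ell-\varepsilon_\ell$ for $\ell<k$. So $\gamma_\ell\le\gamma_k+2\xi$ for all $\ell\le k$, and the product of these inequalities is the claim.

(c) Let $u\in\RR^K$ be a unit vector. Put $y_L=u$, $y_{\ell-1}=W_\ell^\top y_\ell$ and $\alpha_\ell=\|y_{\ell-1}\|/\|y_\ell\|$. As long as $y_\ell\ne0$, the identity $\|y_\ell\|^2=\langle y_{\ell+1},W_{\ell+1}y_\ell\rangle$ and (a) give $\alpha_\ell\ge\alpha_{\ell+1}-\varepsilon_\ell$. If $\alpha_L>2\xi$, downward induction shows that no $y_\ell$ vanishes and that $\|A^\top u\|\ge(\alpha_L-2\xi)^L$. So, whatever the value of $\alpha_L$,
\begin{equation}\label{eq:up}
\|W_L^\top u\|\le\|A^\top u\|^{1/L}+2\xi .
\end{equation}
Conversely, suppose that $u=Av/\|Av\|$ for a unit vector $v$. Applying (b) and its proof with $z_0=v$ and $k=L$ gives
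\begin{equation}\label{eq:low}
\|W_L^\top u\|\ge\gamma_L\ge\|Av\|^{1/L}-2\xi .
\end{equation}
By the min-max principle, \eqref{eq:up} implies $s_i(W_L)\le\rho_i+2\xi$. If $s_i(A)>0$, every unit vector in $\operatorname{span}(u_1,\dots,u_i)$ has the form $Av/\|Av\|$ with $\|v\|=1$ and $\|Av\|\ge s_i$. Then \eqref{eq:low} implies $s_i(W_L)\ge\rho_i-2\xi$, and this is trivial if $s_i(A)=0$. Finally, (a) and the min-max principle give $|s_i(W_\ell)-s_i(W_{\ell+1})|\le\varepsilon_\ell$, which we sum over $\ell$.

(d) Let $p=\|W_L^\top u_i\|$. By \eqref{eq:up} and \eqref{eq:low}, $|p-\rho_i|\le2\xi$. Since $s_ib_i=u_i^\top BA^\top u_i$, \eqref{eq:ends} gives $p(p-\xi)\le s_ib_i/\lambda\le p(p+\xi)$. The upper bound follows. If $\rho_i>6\xi$, then $p\ge2\rho_i/3$ and $p-\xi\ge\rho_i/2$, which gives the lower bound.

(e) By convexity and \eqref{eq:ends},
\[
\cL(0)-\cL(Z_L)\ge-\langle G,Z_L\rangle=\operatorname{tr}(BA^\top)\ge\lambda\big(\|W_L\|_F^2-\xi\|W_L\|_F\big)\ge\tfrac\lambda2\|W_L\|_F^2-1 .
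\]
The bounds on $BA^\top$ and $A^\top B$ follow from \eqref{eq:ends}, since $\|W_1\|_{op}\le\|W_L\|_{op}+2\xi$ by (c). Lastly, $\lambda(\|W_L\|_{op}+1)^2\le2\lambda\|W_L\|_F^2+2\le4\cL(0)+6$.
\end{proof}

\end{document}
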